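\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LI}{\operatorname{LI}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tp}{\intercal}

\title{Polynomial-time structure learning of quantum oscillator networks\\ without a condition number, down to zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No polynomial-time algorithm is known that recovers a general sparse Gaussian graphical model from logarithmically many samples without a condition number bound. For bosonic Gaussian states, the existing algorithm needs both such a bound and an exhaustive search. We show that this obstacle disappears for the direct quantization of a Gaussian graphical model: a network of $m$ oscillators with known masses and unknown springs. If each oscillator has fewer than $\Delta$ neighbors and each coupling has strength at least $\kappa$, the graph can be learned from $O(\Delta^7\kappa^{-2}\log m)$ homodyne measurements in time $m^5\operatorname{poly}(\Delta,1/\kappa,\log m)$. The cost does not depend on the condition number, the spectral gap, the squeezing or the size of the position fluctuations. It is the same at all temperatures below the frequency scale of the network, including ground states, and the temperature need not be known. The dependence of the number of copies on $m$ and $\kappa$ is optimal, even among entangled measurements. At any fixed known positive temperature, $O(\Delta\kappa^{-2}\log m)$ copies suffice. The resource behind these results is the failure of equipartition: quantum momenta carry a bounded image of the spring matrix, while classical momenta are white noise. We use the momenta in a convex program that repairs a constant fraction of the errors of local inversion in each round.
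\end{abstract}

\section{Introduction}

Learning a local Hamiltonian from copies of its Gibbs state is well understood for spin systems with a known interaction graph~\cite{AAKS,HKT,BLMT,CAN}. Finding the graph is harder. Algorithms for this task appeared recently at high temperature~\cite{LTW} and on lattices at any fixed inverse temperature $\beta$~\cite{Ber}. The sample complexity of the latter has a prefactor $e^{\operatorname{poly}(\beta)}$, and the exponent of its running time grows with $\beta$.

Continuous variables bring a further difficulty, which is already present classically. A Gaussian graphical model is a normal distribution with a sparse precision matrix, and a sparse matrix with entries of order one can be arbitrarily ill conditioned. The guarantees for the standard convex estimators then deteriorate~\cite{RWRY,CLL}. Misra, Vuffray and Lokhov~\cite{MVL} proved that $O(\Delta\kappa^{-2}\log m)$ samples still determine the graph, but their algorithm takes time $m^{\Omega(\Delta)}$. Fast algorithms exist for attractive and walk-summable models~\cite{KKMM}, and for data from a Glauber trajectory~\cite{SWMM}. For general models and independent samples, achieving both logarithmic sample size and a running time of fixed polynomial degree is an open problem~\cite{KKMM,SWMM}, and there is evidence of a gap between statistics and computation~\cite{KKMR}.

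Fanizza, Rouz\'e and Stilck Fran\c{c}a~\cite{FRS} introduced the quantum version of the problem. They learn the graph of a general quadratic Hamiltonian from $O(\kappa^{-2-\gamma}\log m)$ copies, for every $\gamma>0$, provided that the squeezing and the largest and smallest normal-mode temperatures are bounded. Their prefactor is superexponential in the degree. The exponent of $m$ in their running time grows with the degree, the inverse temperature, the condition number and $1/\kappa$. They ask whether the condition number can be removed, whether the exponent $2$ can be reached, and what the lower bounds are. Optimal tomography of Gaussian states has since been achieved~\cite{CFG}, but that task needs polynomially many copies.

One would expect quantum models to be at least as hard to learn as classical ones, since they lack conditional independence. In this work we show that quantization can remove the classical computational obstacle. We consider networks of harmonic oscillators with known masses, the basic example in~\cite{FRS}. Every Gaussian graphical model is the classical equilibrium distribution of the positions of such a network. We prove that the graph of the \emph{quantum} network can be learned from $O(\kappa^{-2}\log m)$ copies in fixed polynomial time, with polynomial dependence on the degree and none on the condition number. The guarantee is uniform down to zero temperature, however small the spectral gap is, and we prove a matching lower bound in $m$ and $\kappa$. For this class of Hamiltonians, this answers the three questions above and solves the quantum counterpart of the classical open problem.

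Technically, we combine two incomplete sources of information. Position data give the couplings of a vertex accurately once its neighborhood has been guessed, but they offer no known efficient way to guess it. Momentum data support a convex fit of the whole matrix, but that fit controls only the total error and may be wrong at particular vertices. We center the penalty of the convex fit at the output of the local estimates, and prove that alternating between the two is a contraction.

\section{Notations and Background}

Matrices are real unless stated otherwise. We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\tr}$ for the operator, Frobenius and trace norms, and set $|A|_1=\sum_{ij}|A_{ij}|$ and $|A|_{\max}=\max_{ij}|A_{ij}|$. Further, $\langle A,B\rangle=\tr A^\tp B$ and $\{A,B\}=AB+BA$. For $S\subseteq[m]$, $A_{SS}$ is the principal submatrix on $S$ and $A_{S,i}$ is the restriction of column $i$ to $S$. Vectors in $\R^S$ are padded with zeros when needed. The constants in $O(\cdot)$ and $\lesssim$ are universal. Throughout, $m\ge2$, the failure probability is $\delta\in(0,1/2]$, and
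\[
L:=\log(2m/\delta).
\]
Running times count real arithmetic operations, with $O(m^3)$ charged for an eigendecomposition.

\subsection{Oscillator networks}

An oscillator network has Hamiltonian
\[
\mathsf H_K=\frac12\sum_{i=1}^m p_i^2+\frac12\sum_{i,j=1}^mK_{ij}x_ix_j,\qquad [x_j,p_k]=i\delta_{jk},
\]
where the spring matrix $K$ is positive definite. Known masses are set to one by rescaling the coordinates. We take $\hbar=k_B=1$ and use a known upper bound on the normal-mode frequencies as the unit of energy, so that $K\le I$. The graph $G^*$ of the network has an edge $ij$ when $i\neq j$ and $K_{ij}\ne0$. The set $\cN_i^*$ consists of $i$ and its neighbors.

\begin{defi}
For an integer $\Delta\ge2$ and $0<\kappa\le1/2$, let $\cK(m,\Delta,\kappa)$ be the set of symmetric $m\times m$ matrices $0<K\le I$ such that $|\cN_i^*|\le\Delta$ for all $i$ and $|K_{ij}|\ge\kappa$ on all edges.
\end{defi}

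No quantitative lower bound on the spectrum is assumed, and the couplings may have either sign. Let $\rho_{K,T}\propto e^{-\mathsf H_K/T}$ be the Gibbs state, and let $\rho_{K,0}$ be the ground state. Homodyne detection measures all positions or all momenta of one copy. Passing to normal modes shows that the outcome is a centered Gaussian vector, with covariance $Q$ for positions and $P$ for momenta, where
\begin{equation}\label{eq:cov}
P=g_T(K),\qquad Q=K^{-1}g_T(K),\qquad g_T(a)=\frac{\sqrt a}{2}\coth\frac{\sqrt a}{2T},\qquad g_0(a)=\frac{\sqrt a}2 .
\end{equation}
We set $g_T(0)=T$. An unknown displacement is removed by replacing pairs of outcomes $z,z'$ with $(z-z')/\sqrt2$, so we ignore it.

Let $\omega_{\min}$ and $\omega_{\max}$ be the extreme normal-mode frequencies. The parameters of~\cite{FRS} are then $d_{\max}=\omega_{\max}/2T$, $d_{\min}=\omega_{\min}/2T$ and $\|S\|_\infty^2=1/\omega_{\min}$. Each of $d_{\max}$, $1/d_{\min}$ and $\|S\|_\infty$ is unbounded on the states that we treat.

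\subsection{Relation to Gaussian graphical models}

The classical Boltzmann distribution of $\mathsf H_K$ has $Q=TK^{-1}$ and $P=TI$. Its positions form the graphical model with precision matrix $K/T$, and its momenta say nothing about $K$. In both theories one has the virial identity
\begin{equation}\label{eq:virial}
QK=P.
\end{equation}
This is a hypervirial relation~\cite{Hir}, and learning from such stationarity constraints is an established idea~\cite{BAL}. When the variances $Q_{ii}$ are bounded, \eqref{eq:virial} can be treated with the usual $\ell_1$ methods, as in~\cite{CLL}. The difficulty is that they need not be bounded. For example, let $4K$ be the Laplacian of a path plus $s\,e_1e_1^\tp$, with $0<s\le1$. Then $K\in\cK(m,3,1/4)$, and every $Q_{ii}$ diverges as $s\to0$, at every temperature. An efficient method that handled all of $\cK(m,\Delta,\kappa)$ through~\eqref{eq:virial} alone would also apply to classical data.

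Our algorithms use the quantum correction $P=TI+K/(12T)+\cdots$, which goes back to Wigner~\cite{Wig}. The function $g_T$ is bounded and strictly increasing on $[0,1]$, so $P$ is a bounded matrix that determines $K$. However, $P$ is in general dense, and its empirical estimate has rank $O(\log m)$, so one cannot just apply $g_T^{-1}$. Thresholding and polynomial approximation lead to neighborhoods of size $\Delta^l$, where the approximation degree $l$ is polynomial in $1/\kappa$ for gapless ground states.

The classical literature measures edge strength relative to $\sqrt{K_{ii}K_{jj}}$, while we measure it relative to the bound on $\|K\|$. For matrices with constant diagonal the two conventions differ by at most a factor $\Delta$. To our knowledge, the classical problem is open in both conventions.

\section{Results}

Our protocols measure each copy separately and nonadaptively, either in position or in momentum. The main result is the following.

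\begin{thm}[Learning the graph, uniformly in temperature]\label{thm:main}
Let $\sigma\ge1$. Suppose that $K\in\cK(m,\Delta,\kappa)$ and $T\in[0,\sigma]$ are both unknown. Then
\[
O\!\left(\frac{\sigma^4\Delta^7}{\kappa^2}\log\frac m\delta\right)
\]
copies of $\rho_{K,T}$ suffice to output $G^*$ with probability at least $1-\delta$. The post-processing takes time $m^5\operatorname{poly}(\sigma,\Delta,1/\kappa,L)$. For $0<\epsilon\le1$, a further $O(\Delta+\epsilon^{-2}L)$ copies give an estimate $\hat K$ with $|\hat K-K|_{\max}\le\epsilon$.
\end{thm}

When the temperature is known, a simpler algorithm has linear dependence on the degree. At fixed $T>0$ it attains the rate that~\cite{MVL} obtains classically by exhaustive search.

\begin{thm}[Learning the graph, linear in the degree]\label{thm:linear}
Let $K\in\cK(m,\Delta,\kappa)$ and let $T\ge0$ be known. Then
\[
O\!\left(\big(1+T^4+\min\{T^{-2},\kappa^{-2}\}\big)\frac{\Delta}{\kappa^2}\log\frac m\delta\right)
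\]
copies of $\rho_{K,T}$ suffice to output $G^*$ with probability at least $1-\delta$, in time $m^5\operatorname{poly}(1+T,\Delta,1/\kappa,L)$.
\end{thm}

\paragraph{Proof sketch:}
Given a guess for the neighborhoods, we solve~\eqref{eq:virial} on each of them and assemble a matrix $C$. Let $C^*$ be the matrix that the same data would give for the true neighborhoods. It is close to $K$ in operator norm, whatever the condition number. If $b$ neighborhoods are wrong, then $C-C^*$ may be large, but it has rank at most $2b$ and $O(\Delta b)$ nonzero entries. The map $K\mapsto g_T(K)$ is the gradient of a strongly convex function. We fit it to the momentum data while penalizing the distance from $C$. The squared error of the fit, measured from $C^*$, is proportional to $b$ and not to $m$. Thresholding the fit leaves at most $b/4$ wrong neighborhoods, and $O(\log m)$ rounds on the same data prove Theorem~\ref{thm:linear}.

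At zero temperature this argument loses a factor $\kappa^{-2}$, because the square root is not Lipschitz at the origin. To prove Theorem~\ref{thm:main}, we follow the fit with a step that squares it and so cancels the loss. The noise in this step depends on the current iterate. We keep the iterates on a grid, where few matrices lie close to $C^*$, and control the noise for all of them at once.

\medskip
The dependence on $m$, $\kappa$ and $\delta$ in Theorem~\ref{thm:main} is optimal at every temperature.

\begin{thm}[Lower bound]\label{thm:lower}
Let $T\ge0$ be known and let $\kappa\le1/4$. Any protocol that finds the graph of every $K\in\cK(m,2,\kappa)$ with probability at least $1-\delta$, using arbitrary joint measurements, needs at least
$\frac1{5\kappa^2}\log\frac{\lfloor m/2\rfloor}{8\delta}$
copies of $\rho_{K,T}$.
\end{thm}

\subsection{Comments and future directions}

Our theorems concern quadratic Hamiltonians with a known kinetic term, whereas~\cite{FRS} allows every entry to be unknown. Section~\ref{sec:lower} gives two reasons for a restriction of this kind. With unknown masses, $e^{\Omega(1/T)}$ copies are needed already for three modes. In the opposite limit $T\to\infty$, the data become classical, so removing the factor $\sigma^4$ from our protocol would solve the classical problem. We do not prove that the classical problem is hard. We also leave the following questions open.

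\begin{itemize}
\item We have not optimized the exponent of $\Delta$ in Theorem~\ref{thm:main}. Is the rate $\Delta\kappa^{-2}\log m$ achievable in polynomial time at $T=0$?
\item Our proofs need every edge to have strength at least $\kappa$. Can one find the strong edges of a gapless ground state at the same cost when arbitrarily weak edges are also present?
\item We assume ideal detectors. Which parts of the result survive when position detectors have a finite dynamic range?
\end{itemize}

\section{Methods}

\subsection{Estimating covariance matrices}

Let $\hat\Gamma=\frac1N\sum_{n=1}^Nz^nz^{n\tp}$, where the $z^n\in\R^d$ are independent centered Gaussian vectors with covariance $\Gamma$. We use four standard facts, in which $u\ge1$.
\begin{itemize}
\item[(F1)] For fixed symmetric $Y$, with probability at least $1-e^{-u}$,
\[
|\langle Y,\hat\Gamma-\Gamma\rangle|\lesssim\|\Gamma\|\big(\|Y\|_F\sqrt{u/N}+\|Y\|\,u/N\big).
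\]
This is the Hanson--Wright inequality~\cite{Ver}.
\item[(F2)] With probability at least $1-e^{-u}$, $\|\hat\Gamma\|\lesssim\|\Gamma\|(1+(d+u)/N)$. If $\Gamma>0$ and $N\ge d+u$, then with the same probability $\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\|\lesssim\sqrt{(d+u)/N}$~\cite{Ver}.
\item[(F3)] If $\Gamma>0$, $N\ge d$ and $v\neq0$ is fixed, then $N\,v^\tp\Gamma^{-1}v/v^\tp\hat\Gamma^{-1}v$ has the $\chi^2$ distribution with $N-d+1$ degrees of freedom~\cite[Section 3.2]{Mui}.
\item[(F4)] For fixed $m\times m$ matrices $A_k$ and independent standard Gaussians $\gamma_k$, the probability that $\|\sum_k\gamma_kA_k\|\ge t$ is at most $2me^{-t^2/2v}$, where $v=\max\{\|\sum_kA_kA_k^\tp\|,\|\sum_kA_k^\tp A_k\|\}$~\cite{Tro}.
\end{itemize}
Below, $\hat Q$ is the empirical position covariance from $N$ copies. The matrices $\hat P$ and $\tilde P$ are empirical momentum covariances from two further batches of $N$ copies. The three are independent.

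\subsection{Continuity bounds for spring matrices and momentum covariances}

Define $h_T(a):=a-4g_T(a)^2$, so that
\begin{equation}\label{eq:square}
K=4P^2+h_T(K).
\end{equation}
We drop the subscript $T$ when it is fixed, and read $1/T$ as $+\infty$ at $T=0$.

\begin{lem}\label{lem:scalar}
Let $T,T',a,b\ge0$, and let $A,B$ be positive semidefinite.
\begin{enumerate}
\item[(a)] The function $g$ is concave and operator monotone, $g(a)/a$ is decreasing, $g(a)\le T+\sqrt a/2$, and $g'(2)\gtrsim1/\max\{1,T\}$. Moreover $|g_T(a)-g_{T'}(a)|\le|T-T'|$.
\item[(b)] If $s>0$ and $A\le B\le A+sI$, then $\|g(B)-g(A)\|\le\min\{\sqrt s/2,\ s/(12T)\}$.
\item[(c)] $|h(a)-h(b)|\le12T|g(a)-g(b)|$ and $\|h(A)-h(B)\|\le3\|A-B\|$.
\end{enumerate}
\end{lem}

\begin{proof}
We treat $T>0$. At $T=0$ we have $h=0$, and the claims follow by taking limits. Put $z=\sqrt a/2T$, $\nu_n=2\pi nT$ and $y_n(a)=\nu_n^2/(a+\nu_n^2)$. Note that $\sum_{n\ge1}\nu_n^{-2}=1/(24T^2)$. The partial fraction expansion of $\coth$ gives
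\begin{equation}\label{eq:mats}
g(a)=Tz\coth z=T+2T\sum_{n\ge1}(1-y_n(a)).
\end{equation}
This shows concavity, operator monotonicity, the monotonicity of $g(a)/a$, and $g'(0)=1/(12T)$. The upper bound on $g$ is the inequality $z\coth z\le1+z$. Also $\partial_Tg=z^2/\sinh^2z\in[0,1]$. Next, $g'(2)=2T\sum_n\nu_n^2/(2+\nu_n^2)^2$. If $\nu_1\ge1$, the first term contributes at least $2T/(9\nu_1^2)\gtrsim1/T$. Otherwise at least $1/\nu_1$ of the $\nu_n$ lie in $[1,3]$, and each contributes at least $2T/81$. This proves (a).

For (b), operator monotonicity and concavity give
\[
0\le g(B)-g(A)\le g(A+sI)-g(A)\le(g(s)-g(0))I.
\]
The last factor is at most $\sqrt s/2$ and at most $sg'(0)$.

For (c), differentiation shows that $h(a)=-a/\sinh^2z=4T(2ag'(a)-g(a))$. Inserting~\eqref{eq:mats},
\[
h(a)=-4T^2+8T^2\sum_{n\ge1}q(y_n(a)),\qquad q(y)=-2y^2+3y-1.
\]
We have $|q'|\le3$ on $[0,1]$, and the differences $y_n(a)-y_n(b)$ all have the same sign. This gives the scalar bound. The resolvent identity gives $\|y_n(A)-y_n(B)\|\le\|A-B\|/\nu_n^2$, and $q$ is $7$-Lipschitz in operator norm on contractions. Summing over $n$ gives the constant $56/24<3$.
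\end{proof}

Let $\varphi(a)=\int_0^ag$ and $\Phi(A)=\tr\varphi(A)$. The Bregman divergence of $\Phi$ is
\[
\cB(A,B):=\Phi(A)-\Phi(B)-\langle g(B),A-B\rangle .
\]
Part (c) of the next lemma will substitute for a Lipschitz bound on $g$ at low temperature.

\begin{lem}\label{lem:breg}
Let $0\le A,B\le2I$ and $\alpha=g'(2)$.
\begin{enumerate}
\item[(a)] $\cB(A,B)\ge\frac\alpha2\|A-B\|_F^2$.
\item[(b)] $\|h(A)-h(B)\|_F^2\le48\,T\,\cB(A,B)$.
\item[(c)] For every $r>0$, one can write $g(A)-g(B)=X_0+X_1$ with $\|X_0\|\le r$ and $\|X_1\|_F^2\le2\cB(A,B)/r$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(a_k,u_k)$ and $(b_l,v_l)$ be orthonormal eigensystems of $A$ and $B$. Put $c_{kl}=\langle u_k,v_l\rangle^2$ and $t_{kl}=g(a_k)-g(b_l)$. For every function $f$,
\[
\|f(A)-f(B)\|_F^2=\sum_{k,l}c_{kl}\big(f(a_k)-f(b_l)\big)^2,\qquad
\cB(A,B)=\sum_{k,l}c_{kl}\int_{b_l}^{a_k}\big(g(s)-g(b_l)\big)\,ds .
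\]
Since $g'\ge\alpha$ on $(0,2]$, part (a) follows.

Fix $k,l$ and let $t=|t_{kl}|$. By Lemma~\ref{lem:scalar}(b) for scalars, $|a_k-b_l|\ge\max\{4t^2,12Tt\}$. By the same bound, $|g(s)-g(a_k)|\le t/2$ whenever $|s-a_k|\le\max\{t^2,6Tt\}$. On that part of the interval $|g(s)-g(b_l)|\ge t/2$. Hence
\begin{equation}\label{eq:cubic}
\cB(A,B)\ge\sum_{k,l}c_{kl}\max\big\{|t_{kl}|^3/2,\ 3Tt_{kl}^2\big\}.
\end{equation}
Together with Lemma~\ref{lem:scalar}(c), this proves (b).

For (c), let $X_0$ be $r$ times the entrywise imaginary part of the unitary $e^{ig(A)/r}e^{-ig(B)/r}$. Then $\|X_0\|\le r$, and the remainder satisfies
\[
\langle u_k,X_1v_l\rangle=\big(t_{kl}-r\sin(t_{kl}/r)\big)\langle u_k,v_l\rangle .
\]
For $u\ge0$ we have $0\le u-\sin u\le\min\{u^3/6,u+1\}\le u^{3/2}$. So $\|X_1\|_F^2\le r^{-1}\sum c_{kl}|t_{kl}|^3$, and~\eqref{eq:cubic} finishes the proof.
\end{proof}

\subsection{Exact local inversion and Hamiltonian learning}

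The local inversion of~\cite{FRS} is approximate and uses neighborhoods whose radius grows with the precision. For oscillator networks there is an exact version with radius one. If $S\supseteq\cN_i^*$, then~\eqref{eq:virial} gives $K_{S,i}=(Q_{SS})^{-1}P_{S,i}$.

\begin{defi}[Local inversion]
For $i\in S$ and $|S|\le N$, let $\ell(i,S)=(\hat Q_{SS})^{-1}\hat P_{S,i}$. The inverse exists almost surely. For a family $\cN=(\cN_i)_{i\in[m]}$ with $i\in\cN_i$, let $\LI(\cN)$ be the symmetric part of the matrix with columns $\ell(i,\cN_i)$. For a graph $G$, let $\LI(G)$ be this matrix for the closed neighborhoods of $G$.
\end{defi}

By Lemma~\ref{lem:scalar}(a), $P\le g(1)I\le Q$. Dividing all outcomes by $\sqrt{g(1)}$ changes neither $\ell(i,S)$ nor~\eqref{eq:virial}. In the two proofs of this subsection we may therefore assume
\begin{equation}\label{eq:norm}
P\le I\le Q,\qquad KQK=KP\le I.
\end{equation}
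No upper bound on $Q$ is used.

\begin{lem}[Entrywise error]\label{lem:entry}
Let $S_i\supseteq\cN_i^*$ be fixed sets of size at most $s$, and let $0<\epsilon\le1$. If $N\ge c(s+\epsilon^{-2}L)$ for a large enough constant $c$, then with probability at least $1-\delta$,
\[
\Big|\frac{N-|S_i|+1}{N}\,\ell(i,S_i)_j-K_{ji}\Big|\le\epsilon\qquad\text{for all }i,j.
\]
\end{lem}

\begin{proof}
Both terms vanish for $j\notin S_i$. Fix $j\in S=S_i$, and put $A=Q_{SS}$, $\hat A=\hat Q_{SS}$ and $v=\hat P_{S,i}$. We use (F1) and (F2) with $u=O(L)$, which permits a union bound over $i$ and $j$. We have $\|A^{-1}\|\le1$, and $\|v\|\le\|\hat P_{SS}\|\lesssim1$ by (F2). Condition on $v$, which is independent of $\hat A$. Apply (F3) and the $\chi^2$ tail bound to the two vectors $e_j\pm v$. By polarization,
\[
\Big|e_j^\tp\Big(\frac{N-|S|+1}{N}\hat A^{-1}-A^{-1}\Big)v\Big|\lesssim\sqrt{L/N}.
\]
Finally, $e_j^\tp A^{-1}v-K_{ji}=(A^{-1}e_j)^\tp(\hat P-P)e_i$ is $O(\sqrt{L/N})$ by (F1).
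\end{proof}

This settles Hamiltonian learning once the graph is known. To learn the graph, we need a bound in operator norm. Its proof uses the decoupling argument from masked covariance estimation~\cite{LV}.

\begin{lem}[Operator norm error]\label{lem:op}
If $N\ge c\Delta^2L$ for a large enough constant $c$, then $\|\LI(G^*)-K\|\lesssim\sqrt{\Delta L/N}$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
Write $S_i=\cN_i^*$, $A_i=Q_{S_iS_i}$, $\hat A_i=\hat Q_{S_iS_i}$ and $k_i=K_{S_i,i}$. Every vertex belongs to at most $\Delta$ of the sets $S_i$. With $\xi_i=(\hat P-P)_{S_i,i}-(\hat A_i-A_i)k_i$,
\[
\ell(i,S_i)-k_i=A_i^{-1}\xi_i+(\hat A_i^{-1}-A_i^{-1})\xi_i .
\]
It suffices to bound the two matrices whose columns are the two terms on the right.

\emph{Second term.} By (F2), with probability at least $1-\delta/2$, all the matrices $A_i^{-1/2}\hat A_iA_i^{-1/2}-I$ and $(\hat P-P)_{S_iS_i}$ have norm at most some $\gamma\le1/2$ with $\gamma\lesssim\sqrt{\Delta L/N}$. By~\eqref{eq:norm}, $\|A_i^{-1}\|\le1$ and $\|A_i^{1/2}k_i\|^2=(KQK)_{ii}\le1$. Hence $\|A_i^{-1/2}\xi_i\|\le2\gamma$, and each column has norm at most $4\gamma^2$. Each row has at most $\Delta$ nonzero entries. By Cauchy--Schwarz, the operator norm is at most $4\sqrt\Delta\,\gamma^2$. This is $O(\sqrt{\Delta L/N})$ because $N\ge\Delta^2L$.

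\emph{First term.} This matrix is a difference of two matrices of the form
\[
\Xi=\frac1N\sum_{n=1}^N\sum_{i=1}^m\big(a_i^nb_i^n-\E[a_ib_i]\big)e_i^\tp .
\]
In one of them $a=p$ and $b_i=A_i^{-1}p_{S_i}$. In the other $a=Kx$ and $b_i=A_i^{-1}x_{S_i}$. Here $p$ and $x$ denote measurement outcomes, and $n$ indexes the copies. In both cases $z=(a,b_1,\dots,b_m)$ is centered Gaussian, $b_i$ is supported on $S_i$, and the covariances of $a$ and of each $b_i$ are at most $I$.

Put $q=\lceil L\rceil$ and define the bilinear map $F(z,z')=\sum_ia_ib_i'e_i^\tp$. If $z'$ is an independent copy of $z$, then $u=(z+z')/\sqrt2$ and $v=(z-z')/\sqrt2$ are also independent copies of $z$. Moreover, $F(z,z)-F(z',z')=F(u,v)+F(v,u)$. Jensen's inequality therefore gives
\[
(\E\|\Xi\|^q)^{1/q}\le2\Big(\E\Big\|\frac1N\sum_{n,i}a_i^nb_i^ne_i^\tp\Big\|^q\Big)^{1/q},
\]
where on the right the $a$'s are independent of the $b$'s. Adding independent Gaussian noise to make each $a^n$ standard can only increase the right side.

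Condition on the $b$'s and put $\hat B_i=\frac1N\sum_nb_i^nb_i^{n\tp}$. The variance parameter in (F4) is
\[
\frac1N\max\Big\{\Big\|\sum_i\hat B_i\Big\|,\ \max_i\tr\hat B_i\Big\}\le\frac\Delta N\max_i\|\hat B_i\| .
\]
Integrating the tails in (F4) and (F2), and using $(2m)^{1/q}\le e$, we get
\[
(\E\|\Xi\|^q)^{1/q}\lesssim\sqrt{q\Delta/N}\,\big(\E\max_i\|\hat B_i\|^{q/2}\big)^{1/q}\lesssim\sqrt{\Delta L/N}.
\]
By Markov's inequality, $\|\Xi\|$ exceeds $e$ times this bound with probability at most $e^{-q}\le\delta/4$.
\end{proof}

\subsection{Learning the graph at a known temperature}

Let $\alpha=g'(2)$. For a small constant $c_0>0$, set
\[
\mu=\frac{\alpha\kappa}{200},\qquad\lambda=\frac{\mu}{\sqrt\Delta},\qquad\zeta=c_0\,\kappa\min\{1,\max\{T,\kappa\}\}.
\]
The procedure is Algorithm~\ref{alg:linear}. The analysis of each single fit is the standard one for decomposable penalties~\cite{NRWY}. What makes the errors shrink from round to round is that the penalties are centered at $C$.

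\begin{algorithm}[ht]
\caption{Graph learning at a known temperature}\label{alg:linear}
\begin{algorithmic}[1]
\State Set $\cN_i=\{i\}$ for all $i$.
\For{$\lceil\log_2m\rceil+1$ rounds}
\State Set $C=\LI(\cN)+\zeta I$.
\State Find $K'$ that minimizes, over $0\le X\le2I$ and up to additive error $\alpha\kappa^2/1000$,
\[
\Phi(X)-\langle\hat P,X\rangle+\lambda|X-C|_1+\mu\|X-C\|_{\tr}.
\]
\State Set $\cN_i=\{i\}\cup\{j:|K'_{ij}|\ge\kappa/2\}$ for all $i$. If $|\cN_i|>\Delta$, reset $\cN_i=\{i\}$.
\EndFor
\State Output the neighborhoods $\cN$.
\end{algorithmic}
\end{algorithm}

\begin{rem}[Cost of a fit]\label{rem:time}
Suppose $T\le\sigma$, $\sigma\ge1$ and $|\hat P|_{\max}\lesssim\sigma$. By Lemma~\ref{lem:breg}(a), the objective is $\alpha$-strongly convex, with $\alpha\gtrsim1/\sigma$. It has subgradients of Frobenius norm $O(\sigma m)$. After $t$ steps, the projected subgradient method has error $O(\sigma^3m^2/t)$~\cite[Theorem 3.9]{Bub}. Each step takes $O(1)$ eigendecompositions, so accuracy $\tau$ costs $O(\sigma^3m^5/\tau)$ operations. We always use this deterministic method with a preset number of steps, here and in Algorithm~\ref{alg:main} below.
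\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Since $K^2\le K$, we have $\sum_{j\ne i}K_{ij}^2\le K_{ii}-K_{ii}^2\le1/4$. We may therefore assume $\Delta\le\kappa^{-2}$, so that the stated sample size meets the hypothesis of Lemma~\ref{lem:op}. By that lemma and (F1), with probability at least $1-\delta$,
\[
\|\LI(G^*)-K\|\le\zeta,\qquad|\hat P-P|_{\max}\le\lambda .
\]
The rest of the argument is deterministic. Let $C^*=\LI(G^*)+\zeta I$. Then $K\le C^*\le K+2\zeta I$, so $C^*$ is feasible. By Lemma~\ref{lem:scalar}(a,b), for small $c_0$,
\[
\|g(C^*)-P\|\le\min\big\{\sqrt{\zeta/2},\ \zeta/(6T)\big\}\le\mu .
\]

Suppose that at most $b\ge1$ of the current sets $\cN_i$ differ from $\cN_i^*$. Before symmetrization, $C$ and $C^*$ differ in at most $b$ columns. So $Z=C-C^*$ has rank at most $2b$ and at most $4\Delta b$ nonzero entries. Put $D=K'-C^*$, so that $K'-C=D-Z$. We have
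\begin{align*}
|D-Z|_1-|Z|_1&\ge|D|_1-2\sqrt{4\Delta b}\,\|D\|_F,\\
\|D-Z\|_{\tr}-\|Z\|_{\tr}&\ge\|D\|_{\tr}-2\sqrt{2b}\,\|D\|_F,\\
\langle g(C^*)-\hat P,D\rangle&\ge-\mu\|D\|_{\tr}-\lambda|D|_1 .
\end{align*}
The first line follows by splitting $D$ along the support of $Z$. The second follows in the same way from Mirsky's inequality $\|D-Z\|_{\tr}\ge\sum_k|s_k(D)-s_k(Z)|$ for the ordered singular values. The third is H\"older's inequality.

Now compare the objective at $K'$ and at $C^*$. The terms $|D|_1$ and $\|D\|_{\tr}$ cancel, and Lemma~\ref{lem:breg}(a) leaves
\[
\frac\alpha2\|D\|_F^2\le2\big(2\lambda\sqrt\Delta+\sqrt2\,\mu\big)\sqrt b\,\|D\|_F+\frac{\alpha\kappa^2}{1000}.
\]
Hence $\|D\|_F\le\kappa\sqrt b/8$. The off-diagonal entries of $C^*$ are within $\zeta\le\kappa/4$ of those of $K$. So if the new $\cN_i$ is wrong, row $i$ of $D$ has an entry of size at least $\kappa/4$. At most $16\|D\|_F^2/\kappa^2\le b/4$ rows have such an entry.

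Starting from $b=m$, the number of wrong sets reaches zero within the allotted rounds. The case $b=1$ shows that it stays zero. The running time follows from Remark~\ref{rem:time}.
\end{proof}

\subsection{Learning the graph uniformly in temperature}

We now prove Theorem~\ref{thm:main}. The parameters are listed in Table~\ref{tab:par}. The constant $c_0\le1/216$ is chosen small first, and $c_1$ is then chosen large. The algorithm uses a trial temperature $T_0\in[0,\sigma]$. In this subsection $g$, $h$, $\Phi$ and $\cB$ refer to $T_0$, while $P=g_T(K)$ is the true covariance.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Symbol & Value & Role\\
\midrule
$\theta$ & $\kappa/(8\Delta)$ & Entrywise error allowed after the squaring step\\
$\zeta$ & $c_0\theta/\Delta^2$ & Operator norm error of local inversion on $G^*$\\
$\eta$ & $\zeta/\Delta$ & Grid spacing\\
$\mu$ & $3\min\{\sqrt\zeta,\ \zeta/T_0\}$ & Penalty weight\\
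$N$ & $\lceil c_1\sigma^4\Delta L/\zeta^2\rceil$ & Batch size, which is $O(\sigma^4\Delta^7\kappa^{-2}L)$\\
\bottomrule
\end{tabular}
\caption{Parameters of Algorithm~\ref{alg:main}.}\label{tab:par}
\end{table}

A \emph{grid matrix} is a symmetric matrix with entries in $\eta\mathbb Z$. For a graph $G$ of degree at most $\Delta-1$, let $R(G)$ be the grid matrix obtained by rounding each entry of $\LI(G)$ to the nearest multiple of $\eta$ and then adding $2\zeta I$. The entry $R(G)_{ij}$ depends on $G$ only through the neighborhoods of $i$ and $j$. All ties are broken by a fixed rule. We will show that iterating Algorithm~\ref{alg:main} leads to
\[
C^*:=R(G^*).
\]
Step 2 is a one-step correction, in the spirit of debiased estimators~\cite{JG}.

\begin{algorithm}[ht]
\caption{One round, taking a grid matrix $C$ to a grid matrix $C^+$}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Fit.} Find $K'$ that minimizes $\Phi(X)-\langle\hat P,X\rangle+\mu|X-C|_1$ over $0\le X\le2I$, up to additive error $\mu\eta$.
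\State \textbf{Square.} Set $V=g(K')$ and $M=K'+4\{V,\tilde P-V\}$.
\State \textbf{Select.} Start from the empty graph $G$. Go through the pairs $i\ne j$ with $|M_{ij}|\ge\kappa/2$ in decreasing order of $|M_{ij}|$. Add each pair to $G$ unless one of its endpoints already has degree $\Delta-1$.
\State \textbf{Invert locally.} If $i=j$ or $ij\in G$, let $C^+_{ij}$ be the point of $\eta\mathbb Z\cap[M_{ij}-2\theta,M_{ij}+2\theta]$ nearest to $R(G)_{ij}$. Set all other entries to zero.
\end{algorithmic}
\end{algorithm}

In the next three lemmas we fix $T_0$, $\hat Q$ and $\hat P$ such that
\begin{equation}\label{eq:good}
|T_0-T|\le\zeta/\sigma,\qquad\|\LI(G^*)-K\|\le\zeta,\qquad|\hat P-P|_{\max}\le\zeta/\sigma .
\end{equation}
Rounding changes $\LI(G^*)$ by at most $\Delta\eta/2=\zeta/2$ in operator norm. Also $\zeta/\sigma\le\mu/3$. With Lemma~\ref{lem:scalar}(a,b), we obtain
\begin{equation}\label{eq:oracle}
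K\le C^*\le K+4\zeta I,\qquad\|g(C^*)-P\|\le\tfrac23\mu\le2\sqrt\zeta,\qquad|g(C^*)-\hat P|_{\max}\le\mu .
\end{equation}

The following definition describes an error that is small except at a few vertices.

\begin{defi}
A matrix $E$ is \emph{$(t,W)$-small} if there are weights $w_i\ge0$ with $\sum_iw_i\le W$ such that $|E_{ij}|\le t+w_i+w_j$ for all $i,j$.
\end{defi}

Both parameters add when matrices are added. We first bound the noise in step 2 for all possible inputs at once, so that $\tilde P$ can be reused in every round. The counting is a description-length argument, as in adaptive data analysis~\cite{DFH}.

\begin{lem}[Noise]\label{lem:noise}
With probability at least $1-\delta$ over $\tilde P$, the following holds for all integers $k\ge1$ and all grid matrices $C$ with $|C-C^*|_1\le\Psi:=k\eta$. If $V$ is computed from $C$ in steps 1 and 2, then $Z=4\{V,\tilde P-P\}$ is $(\theta/3,\ 6\zeta\Psi/\theta)$-small.
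\end{lem}

\begin{proof}
For each fixed $C$, the matrix $V$ does not depend on $\tilde P$, and $\|V\|,\|P\|\le2\sigma$. For given $k$ there are at most $(2m^2+1)^k$ choices of $C$.

A \emph{matching} is a family of pairwise disjoint sets $\{i,j\}$, where $i=j$ is allowed. For a matching of size $s\ge1$ and a choice of signs, let $J=\sum\pm(e_ie_j^\tp+e_je_i^\tp)/2$. Then $\|J\|\le1$ and $\|J\|_F\le\sqrt s$, and there are at most $(2m^2)^s$ such matrices. Apply (F1) to $\langle J,Z\rangle=\langle4\{V,J\},\tilde P-P\rangle$ with $u=4(s+k)L$. The total failure probability is at most
\[
\sum_{s,k\ge1}(3m^2)^{s+k}(\delta/2m)^{4(s+k)}\le\delta .
\]
Outside the failure event, and for large $c_1$, every matching of size $s$ satisfies
\[
\sum_{\{i,j\}}|Z_{ij}|\le\zeta\sqrt{\frac{s(s+k)}\Delta}+\frac{(s+k)\zeta^2}\Delta\le2\zeta s+\sqrt{s\zeta\Psi}+\zeta\Psi\le\frac\theta3s+\frac{3\zeta\Psi}\theta .
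\]
We used $k\zeta/\Delta=\Psi$ and $\sqrt{s\zeta\Psi}\le\theta s/6+3\zeta\Psi/(2\theta)$.

Call $|Z_{ij}|-\theta/3$ the excess of $\{i,j\}$. Go through the pairs of positive excess in decreasing order of excess, and keep each pair that is disjoint from those already kept. The kept pairs form a matching, so their total excess is at most $3\zeta\Psi/\theta$. Let $w_i$ be the excess of the kept pair that contains $i$, or zero if there is none. Then every pair has excess at most $\max\{w_i,w_j\}$, and $\sum_iw_i\le6\zeta\Psi/\theta$.
\end{proof}

\begin{lem}[Fitting and squaring]\label{lem:square}
Assume the event of Lemma~\ref{lem:noise}, and let $|C-C^*|_1\le\Psi=k\eta$ with $k\ge1$. Then $M-K$ is $(\theta,W)$-small with $W\lesssim\sqrt{\zeta/\theta}\,\Psi$.
\end{lem}

\begin{proof}
Compare the objective at $K'$ with its value at the feasible point $C^*$. By~\eqref{eq:oracle} and the triangle inequality,
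\begin{equation}\label{eq:energy}
\cB(K',C^*)\le\mu|K'-C^*|_1-\mu|K'-C|_1+\mu|C^*-C|_1+\mu\eta\le3\mu\Psi .
\end{equation}
From $K'=4V^2+h(K')$ and~\eqref{eq:square} we get the exact identity
\[
M-K=4\{V,\tilde P-P\}-4(V-P)^2+\big(h(K')-h_T(K)\big).
\]
We show that each of the three terms is $(\theta/3,\ O(\sqrt{\zeta/\theta}\,\Psi))$-small. For the first, this is Lemma~\ref{lem:noise}.

For the second, take $r=\sqrt{\theta/216}\ge\sqrt\zeta$, and split $V-g(C^*)=X_0+X_1$ by Lemma~\ref{lem:breg}(c). By~\eqref{eq:oracle}, $\|(V-P)e_i\|\le3r+\|X_1e_i\|$. Since $V-P$ is symmetric,
\[
4\big|\big((V-P)^2\big)_{ij}\big|\le2\|(V-P)e_i\|^2+2\|(V-P)e_j\|^2\le72r^2+4\|X_1e_i\|^2+4\|X_1e_j\|^2 .
\]
Here $72r^2=\theta/3$. By~\eqref{eq:energy}, the weights sum to $4\|X_1\|_F^2\le24\mu\Psi/r$. This is $O(\sqrt{\zeta/\theta}\,\Psi)$ because $\mu\le3\sqrt\zeta$.

For the third, put $U=h(K')-h(C^*)$. By Lemma~\ref{lem:scalar}(a,c),
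\[
\|h(C^*)-h(K)\|\le12\zeta,\qquad\|h(K)-h_T(K)\|\le4(2\sigma+1)|T_0-T|\le12\zeta .
\]
So the third term differs from $U$ by at most $24\zeta\le\theta/6$ in each entry. Moreover $|U_{ij}|\le\theta/6+\frac3{2\theta}\|Ue_i\|^2$. By Lemma~\ref{lem:breg}(b) and~\eqref{eq:energy}, $\|U\|_F^2\le144\,T_0\mu\Psi\lesssim\zeta\Psi$. These weights therefore sum to $O(\zeta\Psi/\theta)$.
\end{proof}

The last two steps remove the background error $\theta$, because local inversion reproduces $C^*$ exactly wherever the selected graph is correct.

\begin{lem}[Selection and local inversion]\label{lem:select}
If $M-K$ is $(\theta,W)$-small, then $|C^+-C^*|_1\lesssim\Delta W$.
\end{lem}

\begin{proof}
Let $w$ be the weights. Since $4\zeta\le\theta/2$,
\begin{equation}\label{eq:MC}
|M_{ij}-C^*_{ij}|\le3\theta/2+w_i+w_j .
\end{equation}
The difference $C^+-C^*$ is supported on the diagonal, $G$ and $G^*$. Over these entries, the terms $w_i+w_j$ sum to $O(\Delta W)$.

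Let $\Lambda=\{i:w_i>\kappa/8\}$, so that $|\Lambda|\le8W/\kappa$. If $i,j\notin\Lambda$, then $|M_{ij}-K_{ij}|\le3\kappa/8$, so the threshold $\kappa/2$ classifies the pair correctly. Call an edge \emph{false} if it lies in $G\setminus G^*$, and \emph{missing} if it lies in $G^*\setminus G$. Every false edge meets $\Lambda$, so there are at most $\Delta|\Lambda|$ of them. The same holds for the missing edges with $|M_{ij}|<\kappa/2$.

Every other missing edge was rejected at an endpoint $v$ that already had degree $\Delta-1$. Such a vertex has at least as many false edges as missing edges, since its degree in $G^*$ is at most $\Delta-1$. All its false edges were accepted before the rejection. So we can assign to each rejected edge of $G^*$ a false edge whose entry in $M$ is at least as large in absolute value, using each false edge at most twice.

It follows that $G$ and $G^*$ differ in at most $4\Delta|\Lambda|$ edges, and that
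\[
\sum_{ij\text{ missing}}|M_{ij}|\le\frac\kappa2\Delta|\Lambda|+2\sum_{ij\text{ false}}(\theta+w_i+w_j)\lesssim\Delta W .
\]
Call a vertex \emph{bad} if its neighborhoods in $G$ and $G^*$ differ. There are at most $8\Delta|\Lambda|\le64\Delta W/\kappa$ bad vertices. We now bound three kinds of entries.
\begin{itemize}
\item \emph{Missing edges.} Here $C^+_{ij}=0$. By~\eqref{eq:MC} and the last display, these entries contribute $O(\Delta W+\theta\Delta|\Lambda|)=O(\Delta W)$.
\item \emph{Entries on the diagonal or in $G$ with a bad endpoint.} There are $O(\Delta^2W/\kappa)$ of them. By step 4 and~\eqref{eq:MC}, each has error at most $7\theta/2+w_i+w_j$. Since $\theta=\kappa/(8\Delta)$, they contribute $O(\Delta W)$.
\item \emph{Entries on the diagonal or in $G$ with no bad endpoint.} Here $R(G)_{ij}=C^*_{ij}$. If $|M_{ij}-C^*_{ij}|\le2\theta$, then $C^+_{ij}=C^*_{ij}$. Otherwise~\eqref{eq:MC} forces $w_i+w_j>\theta/2$, and the error is at most $7\theta/2+w_i+w_j\le8(w_i+w_j)$. These entries also contribute $O(\Delta W)$.\qedhere
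\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $O(\sigma^2/\zeta)$ trial temperatures in $[0,\sigma]$ such that every point of this interval is within $\zeta/\sigma$ of one of them. For each trial temperature, start from $C=0$ and apply Algorithm~\ref{alg:main} for $\lceil\log_2(2m\Delta/\eta)\rceil+1$ rounds. All runs use the same $\hat Q$, $\hat P$ and $\tilde P$.

Consider a run with $|T_0-T|\le\zeta/\sigma$. By Lemma~\ref{lem:op}, (F1) and Lemma~\ref{lem:noise}, condition~\eqref{eq:good} and the noise event hold with probability at least $1-3\delta$. Suppose they do, and let $|C-C^*|_1\le k\eta$ with $k\ge1$. By Lemmas~\ref{lem:square} and~\ref{lem:select},
\[
|C^+-C^*|_1\lesssim\Delta\sqrt{\zeta/\theta}\;k\eta=\sqrt{c_0}\,k\eta .
\]
The implicit constant does not depend on $c_0$, so we can fix $c_0$ to make the bound at most $k\eta/2$. Distances between grid matrices are multiples of $\eta$, and therefore $|C^+-C^*|_1\le\lfloor k/2\rfloor\eta$. The initial distance is $|C^*|_1\le2m\Delta$. So the run reaches $C^*$, and the case $k=1$ shows that it stays there. Since $4\zeta<\kappa$, the support of $C^*$ contains every edge of $G^*$.

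We do not know which run this is. Let $S_i$ consist of $i$ and the supports of row $i$ in the outputs of all runs. Then $S_i\supseteq\cN_i^*$ and $|S_i|\lesssim\Delta\sigma^2/\zeta$. Two fresh batches of size $N$ therefore satisfy the hypothesis of Lemma~\ref{lem:entry} with accuracy $\kappa/3$. Thresholding that estimate at $\kappa/2$ gives $G^*$.

We have used $5N$ copies, and the failure probability is at most $4\delta$. A last application of Lemma~\ref{lem:entry}, with $S_i=\cN_i^*$, gives $\hat K$. Replacing $\delta$ by $\delta/5$ proves the sample bounds. The number of fits and their inverse accuracy are $\operatorname{poly}(\sigma,\Delta,1/\kappa,L)$, so Remark~\ref{rem:time} gives the running time.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Split the modes into $n=\lfloor m/2\rfloor$ known pairs, leaving one isolated mode if $m$ is odd. Set $K_{ii}=1/2$. Give each pair coupling $0$ or $\kappa$, independently and with equal probability. We give the learner a purification of each copy, which can only help.

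For one normal mode of frequency $\omega$, the integral kernel of $\sqrt\rho$ is such a purification. By Mehler's formula it is proportional to
\[
\exp\Big(-\frac\omega4\tanh\Big(\frac\omega{4T}\Big)(x+y)^2-\frac\omega4\coth\Big(\frac\omega{4T}\Big)(x-y)^2\Big),
\]
where both hyperbolic factors equal $1$ at $T=0$. The derivatives of the logarithms of the two coefficients with respect to $\log\omega$ lie in $[1,2]$ and $[0,1]$, respectively. Two normalized functions proportional to $e^{-au^2}$ and $e^{-a'u^2}$ have overlap $\cosh(t/2)^{-1/2}\ge e^{-t^2/16}$, where $t=\log(a/a')$.

The two hypotheses for a pair share the normal modes $(1,\pm1)/\sqrt2$. The squared frequencies are $1/2$ under one hypothesis and $1/2\pm\kappa$ under the other, so $\log\omega$ changes by at most $2\kappa$. The overlap for one copy of the pair is thus at least $\exp(-2(16+4)\kappa^2/16)=e^{-5\kappa^2/2}$.

Let $\psi_0$ and $\psi_1$ be the projectors onto the two states of $N$ copies of a purified pair. The operator $Y=\frac12\psi_0+\frac12(\psi_1-\psi_0)_+$ dominates both $\psi_0/2$ and $\psi_1/2$, and
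\[
\tr Y=\frac{1+\sqrt{1-\tr\psi_0\psi_1}}2\le1-\frac{e^{-5\kappa^2N}}4 .
\]
So $Y^{\otimes n}$ dominates $2^{-n}$ times the state under each of the $2^n$ hypotheses. Any measurement therefore has average success probability at most $(\tr Y)^n\le\exp(-ne^{-5\kappa^2N}/4)$. This must be at least $1-\delta\ge e^{-2\delta}$, which gives $ne^{-5\kappa^2N}\le8\delta$.
\end{proof}

\begin{rem}[Unknown masses cost $e^{\Omega(1/T)}$ copies]
For $a\in\{1,2\}$, consider the Hamiltonians $\frac12p^\tp A_ap+\frac12x^\tp YA_aYx$, where
\[
A_a=\operatorname{diag}(1,a,1),\qquad Y=\begin{pmatrix}4&2&-1/2\\2&4&2\\-1/2&2&4\end{pmatrix}>0 .
\]
Up to a constant, each equals $\frac12(p+iYx)^\tp A_a(p-iYx)$, so both have the ground state $\exp(-x^\tp Yx/2)$. Their graphs differ, because $(YA_aY)_{13}=4(a-1)$. As $T\to0$, both Gibbs states are within trace distance $e^{-\Omega(1/T)}$ of the common ground state. Distinguishing them takes $e^{\Omega(1/T)}$ copies.
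\end{rem}

\begin{rem}[The classical limit]
By Lemma~\ref{lem:scalar}, $I\le g_T(K)/T\le\big(1+\frac1{12T^2}\big)I$. After division by $\sqrt T$, a position outcome is therefore within relative entropy $O(m/T^4)$ of a classical sample with precision matrix $K$, and a momentum outcome is equally close to white noise. By Pinsker's inequality, $N$ homodyne outcomes can be simulated from classical samples up to total variation distance $O(\sqrt{Nm}/T^2)$. A homodyne protocol as in Theorem~\ref{thm:main}, but with costs independent of $\sigma$, would thus solve the classical problem on $\cK(m,\Delta,\kappa)$ at the same costs.
\end{rem}

\end{document}
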